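# Smoothed Complexity of the Descent Algorithm in Constrained Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard active set method for constrained least squares releases the variable whose multiplier condition is most violated. Its instances include the descent algorithms for $l_1$ and $l_\infty$ constraints, the Lawson–Hanson algorithm, and Wolfe's nearest point algorithm. Its worst case is exponential. Here the expected number of steps of all four instances is shown to be polynomial in the dimensions and in $1/\sigma$ when an arbitrary design receives a Gaussian perturbation of relative size $\sigma$. The response and the constraint are fixed in advance, and there may be more variables than observations. For an active $l_1$ constraint and a well conditioned design it is enough to rescale the variables at random. For a well conditioned design of full column rank no randomness is needed. An example shows that the last two bounds have the best possible exponents in the scaling tolerance and in the smallest singular value respectively.

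AMS(MOS) classifications: 65K05, 68Q25, 90C20, 62J07.

## 1. Introduction

The problem studied is

$$\min_{x\in X}F(x),\qquad F(x)=\tfrac12\|r\|^2,\quad r=b-Ax, \tag{1.1}$$

where $A$ has columns $a_1,\dots,a_p\in R^n$ and $\|\cdot\|$ is the Euclidean norm. No relation between $n$ and $p$ is assumed. There are four choices of $X$, with $\kappa>0$:

- **(L1)** $\|x\|_1\le\kappa$. This is the lasso, used for variable selection and as a trust region subproblem [18], [19].
- **(L∞)** $\|x\|_\infty\le\kappa$. This is the bounded variable problem [4], [23].
- **(N)** $x\ge0$. This is nonnegative least squares [13].
- **(S)** $x\ge0$, $\sum x_j=\kappa$. This is the problem of finding the nearest point in a polytope [24].

Osborne [18] describes a descent algorithm that treats the first two together. The algorithms of Lawson and Hanson and of Wolfe apply the same method to the other two. The method is finite and usually fast, but it can take exponentially many steps. The purpose here is to show that this behaviour does not survive small perturbations of the data.

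Let $T$ be the number of times a variable is released, maximised over starting points and over the resolution of ties. Suppose the given columns have length at most 1. Three situations are considered.

- *The design has full column rank*, with smallest singular value $\alpha$. Then $T\le1+512s/\alpha^2$ in (L1), (N) and (S), where $s$ is the number of nonzero components of the solution. In (L∞), $T=O(p/\alpha^2+p\log 2p)$.
- *Each entry receives an independent $N(0,\sigma^2)$ error*, with $b$ and $\kappa$ fixed beforehand. This is the main case, and no condition is placed on the given design. For $\sigma\le(n+\log2p)^{-1/2}$, and apart from logarithmic factors, $ET=O(n^3/\sigma^2)$ in (L1), (N) and (S), and $ET=O(p^3/\sigma^2)$ in (L∞).
- *Each column is multiplied by an independent factor uniform on $[1-\sigma,1]$*, where $\sigma\le\frac12$. This changes only the normalisation of the variables. In (L1), counting the outcomes in which the constraint excludes every least squares solution, the expected number of steps is $O(p^3/(\sigma\alpha)^2)$. Here $\alpha$ is the smallest nonzero singular value.

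The two probabilistic results rest on one observation. An iterate solves exactly the problem in which its violating variables are frozen. If iterates are labelled by their sets of violating variables, then enough independence is left to count those at which every violation is small. At the other iterates the algorithm makes good progress.

Section 2 sets out the algorithm, discusses earlier work, and estimates the progress made in one cycle. Sections 3, 4 and 5 treat the three situations in turn. Section 6 gives lower bounds. Throughout, $C$ denotes an absolute constant whose value may change.

## 2. The descent algorithm

Write $c=A^Tr=-\nabla F$. A variable is *held* if $|x_j|=\kappa$ in (L∞), or if $x_j=0$ in the other cases. The remaining variables are *free*, and their index set is $J$. In (L1) put $\theta_i=\operatorname{sgn}x_i$ for $i\in J$, and in (S) put $\theta_i=1$ for all $i$. A point $x\in X$ is *basic* if it satisfies the conditions in the middle column below, for some multiplier $\mu$ where one appears. The last column defines the violation of a held variable.

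| | conditions, for $i\in J$ | violation $v_j$, for $j\notin J$ |
|---|---|---|
| (L1) | $\theta_ic_i=\mu,\ \mu\ge0,\ \mu(\kappa-\lVert x\rVert_1)=0$ | $\lvert c_j\rvert-\mu$ |
| (S) | $c_i=\mu$ | $c_j-\mu$ |
| (N) | $c_i=0$ | $c_j$ |
| (L∞) | $c_i=0$ | $-c_j\operatorname{sgn}x_j$ |

Put $K=\{j:v_j>0\}$ and $v=\max v_j$. By the Kuhn–Tucker conditions a basic point is optimal exactly when $K$ is empty. The algorithm starts at any basic point and proceeds as follows.

1. If $K$ is empty, stop. Otherwise add to $J$ an index $j$ with $v_j=v$. In (L1) set $\theta_j=\operatorname{sgn}c_j$.
2. Let $z$ be any minimizer of $F$ among the points that agree with $x$ outside $J$. The only constraint is $\sum_J\theta_iz_i\le\kappa$ in (L1), and $\sum_Jz_i=\kappa$ in (S). There is none in (N) or (L∞).
3. Move $x$ towards $z$, stopping at $z$ or when a variable in $J$ is about to violate its sign or bound. Remove from $J$ the variables that are now held.
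4. If $z$ was reached, repeat 1. Otherwise repeat 2.

A *cycle* is the work between two executions of step 1, and the *iterates* $x^0,\dots,x^T$ are the points at which step 1 is executed. Every move except the last of a cycle removes a variable, so there are at most $2T+p$ moves. Steps 2–4 also produce a basic point from any feasible point in at most $p+1$ moves.

De Loera, Haddock and Rademacher [6] showed that Wolfe's algorithm is exponential with a different rule in step 1, and asked for an average case or smoothed analysis. Disser and Mosis [7] obtained exponential lower bounds for the present rule, and for the Lawson–Hanson algorithm, by simulating the simplex method. Rates of convergence are given in [3] and [12]. The linear rate in [12] depends on a condition measure of the polytope. Rademacher and Shu [20] showed that after perturbation such measures are polynomial for simplices but can remain exponential for general polytopes. The argument below avoids these measures.

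The smoothed analysis of Spielman and Teng [22], and refinements such as [5], concern the shadow vertex simplex method, which follows a parametric path. The lasso homotopy also follows a path. It is exponential in the worst case [15], and polynomial with high probability after perturbation when $p\le n$ [14]. The descent algorithm follows no path specified in advance, and a polynomial bound on its smoothed complexity for general $n$ and $p$ appears to be new. The general plan of combining a slow convergence rate with a gap created by noise is due to Blum and Dunagan [2] and Beier and Vöcking [1]. Röglin and Teng [21] obtain bounds in expectation in this way for discrete problems.

Three preliminary facts are needed. In each of them $x$ is a basic point.

(i) In (L1) and (S) the residual determines the multiplier, since

$$\mu\kappa=c^Tx=r^T(b-r). \tag{2.1}$$

(ii) The point $x$ satisfies the optimality conditions for (1.1) with the variables in $K$ frozen at their current values. It is therefore also optimal when all held variables are frozen. By strict convexity in $r$, each such problem has a unique optimal residual.

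(iii) Let $x^*$ solve (1.1), and put $\Delta=F(x)-F(x^*)$. In each of the four cases the table gives $c^T(x^*-x)\le\sum_Kv_j|x_j^*-x_j|$. Hence, if $x$ is not optimal,

$$\Delta\le v\sum_{j\in K}|x_j^*-x_j|-\tfrac12\|A(x^*-x)\|^2 . \tag{2.2}$$

In particular $\Delta\le\kappa v$ in (L1), and $\Delta\le2p\kappa v$ in (L∞).

The next result shows that removing variables does not spoil the progress of a cycle. Related estimates appear in [3], [12]. The device of following the entering variable through the cycle is that of Goldfarb and Idnani [8].

**Lemma 1** *Let $a\ge\max_j\|a_j\|$. Every cycle strictly reduces $F$ and ends at a basic point. Call a cycle regular if it reduces $F$ by at least $v^2/(32a^2)$. In (L1), (S) and (N) every cycle after the first is regular. In (L∞) at most $Cp\log2p$ cycles are not regular.*

**Proof.** The optimality conditions for $z$ show that a cycle ends at a basic point. By convexity $F$ does not increase during a move. Let $j$ be the entering variable, let $\theta_j$ be the direction in which it is allowed to move, and let $y$ be its displacement in that direction.

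*Cases (N) and (L∞).* The vector $c$ is affine in $x$, and $c_J(z)=0$. Thus $c_i=0$ for $i\in J\setminus\{j\}$ throughout the cycle. Put $w=\theta_jc_j$, so that initially $w=v$. At the start of a move with $j\in J$ and $w>0$, comparison with a change in $x_j$ alone gives

$$\tfrac12w\,\theta_j(z_j-x_j)=F(x)-F(z)\ge\frac{w^2}{2a^2}.$$

It follows that $y$ increases, that $dw/dy\ge-a^2$, and that $dF=-w\,dy$. This continues until $w=0$ or, in (L∞), until $y=2\kappa$. Integrating $w\ge v-a^2y$ gives a reduction of at least $v^2/(2a^2)$, except in (L∞) with $v>2\kappa a^2$. There the reduction is at least $\kappa v$.

As $\Delta\le2p\kappa v$, at most $4p$ of these exceptional cycles have $v$ in any one range $[h,2h)$. This accounts for those with $v\le2p\kappa a^2$. If $v>2p\kappa a^2$, then $c_j$ has constant sign on $X$. In that event $x_j$ crosses to its other bound and never enters again, which happens at most $p$ times.

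*Cases (L1) and (S).* Throughout the cycle, while $j\in J$, there are numbers $\mu$ and $w$ with

$$\theta_ic_i=\mu\quad(i\in J\setminus\{j\}),\qquad \theta_jc_j=\mu+w .$$

Initially $w=v$. If $\mu_z$ is the multiplier at $z$, then moving a fraction $\gamma$ of the way to $z$ makes the changes

$$\mu\leftarrow(1-\gamma)\mu+\gamma\mu_z,\qquad w\leftarrow(1-\gamma)w. \tag{2.3}$$

Suppose $J$ contains an index $i\ne j$. The line through $x$ with direction $\theta_je_j-\theta_ie_i$ is then admissible in step 2, so $F(x)-F(z)\ge w^2/(8a^2)$. By convexity the move reduces $F$ by at least

$$\frac{\gamma w^2}{8a^2}\ge\frac{w^2-(1-\gamma)^2w^2}{16a^2}. \tag{2.4}$$

At the first move $F(z)<F(x)$. This has just been shown if $|J|>1$, and it is clear if $x=0$. Hence $0<c^T(z-x)\le v\theta_jz_j$. The first move therefore has positive length and strictly reduces $F$. By (ii), $x_j$ cannot return to zero during the cycle.

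If $w$ falls to $v/2$ while $|J|>1$, then summing (2.4) shows that the cycle is regular. Otherwise $J=\{j\}$ occurs with $w\ge v/2$. Let $G$ be the reduction in $F$ so far, and let $u=\kappa-\|x\|_1$ be the slack. Then $dG=w\,dy-\mu\,du$. In (S), $u=0$. In (L1), $\mu_z\ge0$, so (2.3) shows that $\mu/w$ is nonnegative and nondecreasing. In both cases

$$\frac{dG}{w}\ge dy-d\Big(\frac{\mu u}{w}\Big).$$

Initially $y=\mu u=0$. Thus, when $J=\{j\}$ is reached,

$$G+\mu u\ge\tfrac12vy,\qquad y+u=\kappa .$$

The last move reduces $F$ by at least $\frac12\min\{(\mu+w)^2/a^2,\,(\mu+w)u\}$. So the total reduction is at least $\min\{v^2/(8a^2),\,\kappa v/4\}$. The cycle is therefore regular whenever $v\le4\kappa a^2$.

This inequality holds at every iterate after the first. Indeed the variable that entered in the preceding cycle is still free. On entry it maximised $|c_i|$ in (L1), or $c_i$ in (S), and each $c_i$ varies by at most $2\kappa a^2$ on $X$. ■

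## 3. Designs of full column rank

This is the setting of [18]. The bound obtained does not involve the size of $b$, $\kappa$, or the solution components. It resembles the bound of Zhang [25] for orthogonal matching pursuit, a method in which variables are never removed.

**Theorem 2** *Let $\|a_j\|\le1$ for all $j$, and let $\|Ah\|\ge\alpha\|h\|$ for all $h$, where $\alpha>0$. In (L1), (S) and (N),*

$$T\le1+512\,s/\alpha^2,$$

*where $s$ is the number of nonzero components of $x^*$. In (L∞), $T\le Cp(\alpha^{-2}+\log2p)$.*

**Proof.** Form a list $\mathcal L$ of the positive distances from the components of $x^*$ to the values at which they can be held. It has $s$ entries in the first three cases and at most $2p$ in the last.

Let $h$ be an integer power of 2, and consider the regular cycles with $h\le v<2h$. At the start of the first of them, (2.2) gives

$$\Delta\le\sum_{\ell\in\mathcal L}\big(v\ell-\tfrac12\alpha^2\ell^2\big)_+\le2h\sum_{\ell\in\mathcal L:\ \ell<4h/\alpha^2}\ell .$$

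Each of these cycles reduces $\Delta$ by at least $h^2/32$. Their number is therefore at most $64\sum\ell/h$, with the same range of summation. For fixed $\ell$, the sum of $\ell/h$ over the powers of 2 with $h>\alpha^2\ell/4$ is at most $8/\alpha^2$. So there are at most $512|\mathcal L|/\alpha^2$ regular cycles, and Lemma 1 bounds the others. ■

## 4. Perturbation of the design

In this section the columns are independent, with

$$a_j\sim N(\bar a_j,\sigma^2I),\qquad L=\max_j\|\bar a_j\|+\sigma\sqrt{n+\log2p}. \tag{4.1}$$

The means $\bar a_j$, the response $b$, and $\kappa$ are arbitrary but not random. Put $\Lambda=1+\sqrt{2\log2p}$, and define

$$t=\frac{\sigma}{2(n+1)\Lambda}\ \text{ in (L1), (S), (N)},\qquad t=\frac{\sigma}{2p}\ \text{ in (L∞)}.$$

A basic point is *weak* if $0<v\le t\|r\|$. Let $W$ be the number of distinct residuals belonging to weak basic points. Since $F$ decreases strictly, no run contains more than $W$ weak iterates.

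The essential step is to bound $EW$. The combinatorial part of the proof is the counting of solutions by their violated constraints used by Matoušek [16].

**Lemma 3** *In (L1), (S) and (N), $EW\le3$. In (L∞), $EW\le2ep$.*

**Proof.** Consider the first three cases. For an index set $K$, let $P_K$ be problem (1.1) with $x_K=0$. In (S) the full index set is excluded. The optimal residual $r^K$ of $P_K$ depends only on the columns outside $K$, and by (2.1) so does its multiplier.

For $j\in K$, compute $v_j$ from this residual and multiplier. Let $V_j^K$ be the indicator of $v_j>0$, and let $W_j^K$ be the indicator of $0<v_j\le t\|r^K\|$. By (ii),

$$W\le\sum_K\prod_{j\in K}W_j^K .$$

The standard normal density $\phi$ and upper tail $\bar\Phi$ satisfy

$$\phi(y)\le\Lambda\Big(\bar\Phi(y)+\frac1{2p}\Big)\quad\text{for all }y. \tag{4.2}$$

For $y\le\Lambda-1$ this follows from $\phi(y)/\bar\Phi(y)\le1+y_+$. For larger $y$ it follows from $\phi(y)\le1/(2p)$.

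Condition on the columns outside $K$. If $r^K=0$ there are no violations. Otherwise the numbers $a_j^Tr^K/\|r^K\|$, $j\in K$, are independent normal variables of variance $\sigma^2$. Integrate (4.2) over an interval of length $t/\sigma$, using both tails in (L1). This gives, conditionally,

$$EW_j^K\le\varepsilon\Big(EV_j^K+\frac1p\Big),\qquad\varepsilon=\frac{t\Lambda}{\sigma}=\frac1{2(n+1)}.$$

Now use the conditional independence and expand the product over $j\in K$. The result is

$$EW\le\sum_{K_2}\Big(\frac\varepsilon p\Big)^{|K_2|}E\sum_{K_1:\,K_1\cap K_2=\emptyset}\varepsilon^{|K_1|}\prod_{j\in K_1}V_j^{K_1\cup K_2}. \tag{4.3}$$

Fix the data and $K_2$. At most $(n+1)^k$ sets $K_1$ of size $k$ give a nonzero product in (4.3). To see this, use Carathéodory's theorem to choose for each $P_K$ a solution with at most $n+1$ nonzero components. Let $K_1$ give a nonzero product, and let $H$ be a proper subset of $K_1$. The variables in $K_1\setminus H$ are violated at the solution of $P_{K_1\cup K_2}$, so $P_{H\cup K_2}$ has a strictly smaller optimal value. Its chosen solution must therefore use a variable in $K_1\setminus H$. Thus $K_1$ can be built up from the empty set in $k$ steps, with at most $n+1$ choices at each.

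The inner sum in (4.3) is consequently at most $\sum_k2^{-k}=2$. Hence $EW\le2(1+\varepsilon/p)^p\le3$.

In (L∞), fix a set $K$ of size $k\ge1$ and signs $\theta_j$, and freeze $x_j=\kappa\theta_j$ for $j\in K$. The optimal residual $r$ depends only on the columns outside $K$ and on $\sum_K\theta_ja_j$. Condition on these, and suppose $r\ne0$. Any $k-1$ of the numbers $\theta_ja_j^Tr/\|r\|$ are then jointly normal with covariances $\sigma^2(\delta_{il}-1/k)$. This matrix has determinant $\sigma^{2(k-1)}/k$. So the probability that all $k$ numbers lie in $[-t,0)$ is at most $k(t/\sigma)^{k-1}$. By (ii),

$$EW\le\sum_{k\ge1}\binom pk2^kk\Big(\frac t\sigma\Big)^{k-1}=2p\Big(1+\frac{2t}\sigma\Big)^{p-1}\le2ep.\qquad■$$

A regular cycle from a point that is not weak reduces $\|r\|$ by a definite factor. It remains to limit the range of $\|r\|$. Only its logarithm matters, so a crude bound is enough.

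**Lemma 4** *Let $a=\max_j\|a_j\|$. There is a random variable $d>0$ such that, almost surely, any basic point $x^0$ and any nonoptimal basic point $x$ have residuals satisfying*

$$\|r^0\|\le(1+2pa/d)\,\|r\|. \tag{4.4}$$

*Moreover $P(d\le\sigma\eta)\le M\eta$ for all $\eta>0$. Here $\log M\le Cn\log2p$ in (L1), (S) and (N), and $\log M\le Cp$ in (L∞).*

**Proof.** Almost surely any $n$ or fewer columns are linearly independent, and any $n+1$ columns, taken with any signs, are affinely independent. As $x$ is not optimal, $r\ne0$. Suppose $x\ne0$, and choose $i$ with $|x_i|=\|x\|_\infty$. The identity

$$x_ia_i=b-\sum_{l\ne i}x_la_l-r$$

places $\pm a_i$ within distance $\|r\|/\|x\|_\infty$ of an affine subspace of dimension at most $n-1$, as follows.

- In (N), and in (L1) with $\mu=0$, the free columns are orthogonal to $r$, so $|J|\le n-1$. Take the span of $b$ and the $a_l$, $l\in J\setminus\{i\}$.
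- In (S), and in (L1) with $\mu>0$, the points $\theta_la_l$, $l\in J$, lie in a hyperplane, so $|J|\le n$. Since $\|x\|_1=\kappa$, one can take the affine hull of $b/\kappa$ and the $\theta_la_l$, $l\in J\setminus\{i\}$.
- In (L∞) the variable $x_i$ is held, and $|J|\le n-1$. Take the span of the free columns, translated by $(b-\sum_{l\notin J,\,l\ne i}x_la_l)/x_i$.

Each subspace is specified by indices and signs, and for a fixed specification it is independent of $a_i$. Let $d$ be the least of the corresponding distances over all specifications. There are at most $M=4p(2p+1)^n$ of them in the first three cases, and at most $M=p3^p$ in (L∞). Each distance is at most $\sigma\eta$ with probability at most $\eta$. This proves the probability bound, and shows that $\|r\|\ge d\|x\|_\infty$.

Finally, $\|r^0\|\le\|r\|+2pa\|x\|_\infty$. In (L1) and (N) this holds because (ii) gives $\|r^0\|\le\|b\|$, which also covers $x=0$. In (S) and (L∞) it holds because $\|x^0\|_1$ and $\|x\|_1$ are both at most $p\|x\|_\infty$. Inequality (4.4) follows. ■

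**Theorem 5** *Let the design be distributed as in (4.1), with $b$ and $\kappa$ fixed. Let $T$ be the largest number of cycles over all basic starting points and all choices left open in the algorithm. In (L1), (S) and (N),*

$$ET\le C\,n^2\log2p\,\Big(\frac L\sigma\Big)^2\Big(n\log2p+\log\frac L\sigma\Big).$$

*In (L∞),*

$$ET\le C\,p^2\Big(\frac L\sigma\Big)^2\Big(p+\log\frac L\sigma\Big).$$

**Proof.** Apply Lemma 1 with $a=\max_j\|a_j\|$, and let $T_0$ be its bound on the number of cycles that are not regular. A regular cycle from a point that is not weak multiplies $\|r\|^2$ by at most $1-t^2/(16a^2)$. Applying (4.4) to the last nonoptimal iterate gives, for every run,

$$T\le1+T_0+W+\frac{32a^2}{t^2}\log\Big(1+\frac{2pa}d\Big).$$

Gaussian concentration gives $Ea^4\le CL^4$. Also

$$\log\Big(1+\frac{2pa}d\Big)\le\log\Big(1+\frac{2pL}\sigma\Big)+\frac aL+\log_+\frac\sigma d .$$

By Lemma 4 the last term has root mean square at most $\log M+2$. The Cauchy–Schwarz inequality now yields

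$$ET\le1+T_0+EW+\frac{CL^2}{t^2}\Big(\log M+\log\frac{2pL}\sigma\Big).$$

The result follows from Lemma 3 and the values of $t$ and $M$. ■

**Remark 6** *Taking all $\bar a_j=0$ gives an average case bound for Gaussian designs. In the first three cases it is polynomial in $n$ and $\log p$. The theorem also allows the optimal residual to be zero or arbitrarily small, so in (N) and (S) it covers the use of the algorithm to decide linear feasibility.*

## 5. Random scaling of the variables

The influence of normalisation on $l_1$ selection is stressed in [18]. It also affects the cost of the computation. Random column weights have been used for statistical purposes in [17], and they are dual to the random displacement of constraints used for the shadow vertex method in [9]. They preserve the zero pattern of the design and the dependent sets of columns.

Let $A\ne0$ be fixed, with $\|a_j\|\le1$, and put

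$$\rho=\min\{\|A^Tu\|_\infty:\ u\in\operatorname{range}A,\ \|u\|=1\}.$$

If $\alpha$ is the smallest nonzero singular value of $A$, then $\rho\ge\alpha/\sqrt p$. No condition is placed on submatrices of $A$.

**Theorem 7** *Fix $b$, $\kappa$ and $0<\sigma\le\frac12$. Apply the algorithm for (L1) to the columns $\xi_ja_j$, where the $\xi_j$ are independent and uniform on $[1-\sigma,1]$. For the scaled problem, let $\mu^*$ be the optimal multiplier, and let $\kappa^*$ be the least $l_1$ norm of an unconstrained minimizer. With $T$ as in Theorem 5,*

$$E\big[T\,1_{\kappa<\kappa^*}\big]\le C\Big(\frac p{\sigma\rho}\Big)^2. \tag{5.1}$$

*Also, for every $\mu_0>0$ and whatever the value of $\rho$,*

$$E\big[T\,1_{\mu^*\ge\mu_0}\big]\le C\Big(1+\frac{\kappa^2}{\mu_0^2}+\frac{p\kappa}{\sigma\mu_0}\Big). \tag{5.2}$$

**Proof.** Put $t=\sigma/p$. In this proof call a nonoptimal basic point weak if $v\le t\|c\|_\infty$, and strong otherwise. As $v=\|c\|_\infty-\mu$, a weak point with violating set $K$ satisfies

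$$(1-t)\,\xi_j|a_j^Tr^K|\le\mu^K<\xi_j|a_j^Tr^K|,\qquad j\in K.$$

Here $r^K$ and $\mu^K$ belong to $P_K$, and do not depend on the $\xi_j$, $j\in K$. Each such $\xi_j$ is confined to an interval of length $t$, an event of probability at most $1/p$. The expected number of residuals of weak points is therefore at most $\sum_Kp^{-|K|}\le e$.

Let $\Delta_k$ be the value of $\Delta$ at $x^k$. Lemma 1 and $\Delta\le\kappa v$ give $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(32\kappa^2)$ for $k\ge1$. Taking reciprocals gives

$$\Delta_k\le\frac{32\kappa^2}{k-1},\qquad k\ge2. \tag{5.3}$$

To prove (5.1), replace $b$ by its projection on the range of $A$. This does not alter the iterates, and it ensures that $\|c\|_\infty\ge\rho\|r\|/2$. By duality, the optimal residual $r^*$ is a combination of the scaled columns with coefficients of $l_1$ norm at most $2\|r^*\|/\rho$. Hence

$$\|r^*\|\ge\tfrac12\rho\kappa g,\qquad g=\kappa^*/\kappa-1 .$$

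Suppose $g>0$. By (5.3), $\Delta\le(\kappa t\rho)^2$ after $C(t\rho)^{-2}$ cycles, and then $\|r\|^2/\|r^*\|^2\le1+8t^2/g^2$. Each later cycle from a strong point multiplies $\|r\|^2$ by at most $1-t^2\rho^2/64$. The number of these cycles is thus at most

$$\frac{64}{t^2\rho^2}\log\Big(1+\frac{8t^2}{g^2}\Big). \tag{5.4}$$

The function $\kappa^*(\xi)$ is homogeneous of degree $-1$. Therefore, for $\delta>0$,

$$P(0<g\le\delta)=P\big(\kappa^*(\xi)>\kappa\big)-P\big(\kappa^*((1+\delta)\xi)>\kappa\big)\le\frac{p\delta}\sigma=\frac\delta t .$$

The inequality holds because the laws of $\xi_j$ and $(1+\delta)\xi_j$ are within $\delta/\sigma$ in total variation. The expectation of the logarithm in (5.4) over the event $g>0$ is consequently at most $\int_0^1\log(1+8/y^2)\,dy<\infty$. Adding the weak iterates proves (5.1).

For (5.2), suppose $\mu^*\ge\mu_0$. By (5.3), after $C(1+\kappa^2/\mu_0^2+\kappa/(t\mu_0))$ cycles,

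$$\Delta\le\min\{\mu_0^2/8,\ \kappa t\mu_0\}.$$

From then on $\|c-c^*\|_\infty\le\|r-r^*\|\le\sqrt{2\Delta}\le\mu_0/2$, where $c^*$ is the optimal value of $c$. Since $\|c^*\|_\infty=\mu^*$, a strong point has $v\ge t\mu_0/2$. By Lemma 1 at most $128\kappa/(t\mu_0)$ further iterates are strong. ■

## 6. Lower bounds

The example below is built on a Klee–Minty cube [11] whose reduced costs are nearly equal in size, in the manner of [10]. That such cubes can be carried over to algorithms of the present type is known from [7]. What is needed here is the size of perturbation that the example tolerates.

Let $e_0,\dots,e_m$ be the coordinate vectors of $R^{m+1}$, and put

$$q=1+1/m,\qquad\beta=2^{-m-6},\qquad\varepsilon=2^{-m/2}m^{-2}.$$

Take problem (L1) with $\kappa=1$. The $2m+1$ columns and the response are, with $\tau=\pm1$,

$$a_0=e_0,\qquad a_k^\tau=e_0+e_k-\tau qe_{k+1}\ \ (1\le k<m),\qquad a_m^\tau=(1+\tau\varepsilon)e_0+e_m,$$

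$$b=(1+3\varepsilon)e_0+\beta\sum_{k=1}^m(2q)^ke_k .$$

**Theorem 8** *For all large $m$, and after any one of the following modifications, there is a basic starting point from which the algorithm takes $2^m-1$ cycles.*

*(a) Each column is multiplied by a factor $\xi_j\in[1-\sigma,1]$, where $\sigma=2^{-m/2}m^{-5}$.*

*(b) The rows $\alpha I$ are appended to $A$, and zeros to $b$, where $\alpha=2^{-m/2}m^{-5}$.*

*(c) Each column is changed by a vector of length at most $2^{-m}m^{-4}$.*

**Proof.** The symbols $F$ and $c$ refer to the modified problem, while $A$ and its columns are unmodified. Put $y_j=\xi_jx_j$ in (a), and $y=x$ otherwise. Let $r=(r_0,\dots,r_m)$ be the first $m+1$ components of the modified residual. All constants implied by $O(\cdot)$ are absolute.

Every point considered will satisfy $x\in X$, $x\ge0$ and $F(x)=O(\varepsilon^2)$. In all three cases such a point has

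$$\|b-Ay-r\|\le\varepsilon^2,\qquad c_j=a_j^Tr+O(\varepsilon^2/m^3),\qquad\varepsilon\le r_0=O(\varepsilon). \tag{6.1}$$

The lower bound on $r_0$ follows from $(Ay)_0\le1+\varepsilon$.

*Positivity.* Suppose that $J$ contains the index 0 and at least one member of each pair $(k,\pm)$, and that the $c_i$, $i\in J$, differ by $O(\varepsilon^2)$. Subtract $c_0$ from each of them and work down from $k=m$. As $q^m\le e$, this gives $r_k=O(m\varepsilon^2)$ for $k\ge1$.

Put $U_k=(y_k^++y_k^-)/(\beta q^k)$ and $U_0=0$. Since $m\varepsilon^2/\beta=O(m^{-3})$, row $k$ of the first relation in (6.1) gives

$$|U_k-2^k|\le U_{k-1}+1/m .$$

By induction, $2-k/m\le U_k\le2^{k+1}-2+k/m$. Thus $\sum_k(y_k^++y_k^-)<\frac14$, and row 0 then gives $y_0>\frac12$. In particular,

$$x_0>0,\qquad x_k^++x_k^->0\quad(1\le k\le m). \tag{6.2}$$

*Violations.* For $\tau\in\{\pm1\}^m$, let $J_\tau$ consist of 0 and the indices $(k,\tau_k)$. Put $\pi_k=\tau_k\tau_{k+1}\cdots\tau_m$. Suppose $c_i=\mu$ on $J_\tau$. By (6.1), with errors $O(\varepsilon^2/m^3)$,

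$$r_m=-\tau_m\varepsilon r_0,\qquad r_k=\tau_kq\,r_{k+1}\quad(1\le k<m).$$

It follows that every $c_j$ is positive, and that

$$c_k^{-\tau_k}-\mu=-2\varepsilon r_0\,q^{m-k}\pi_k+O(\varepsilon^2/m^2). \tag{6.3}$$

The magnitudes of the leading terms decrease with $k$, in steps of at least $2\varepsilon^2/m$. So the violating variables are those with $\pi_k=-1$, and the one with least $k$ is the most violated.

*The starting point.* Choose $\tau$ with all $\pi_k=-1$. Take $y$ supported on $J_\tau$, satisfying rows $1,\dots,m$ of $Ay=b$, and with $\sum y_j=1-\varepsilon$. The recurrence for $U_k$ shows that $y$ is positive on $J_\tau$. The corresponding $x$ is feasible, it has $F(x)=O(\varepsilon^2)$, and its $c_i$ differ by $O(\varepsilon^2)$.

Apply steps 2–4. A move does not increase $F$, and it multiplies the differences between the $c_i$, $i\in J$, by $1-\gamma$. So (6.2) holds throughout, no variable is removed, and the result is a basic point with free set $J_\tau$.

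*One cycle.* At a basic point with free set $J_\tau$, the variable $(k,-\tau_k)$ enters, where $k$ is least with $\pi_k=-1$. Its violation is $O(\varepsilon^2)$, so (6.2) holds throughout the cycle. The first move cannot reach $z$, because $c$ would then be constant on $J$, contrary to (6.3). A variable is therefore removed. It is not the entering variable, by the proof of Lemma 1, so by (6.2) it is $(k,\tau_k)$. By (6.2) again, the second move removes nothing and completes the cycle.

The cycle changes the sign of $\tau_k$, and hence those of $\pi_1,\dots,\pi_k$. Read $(1+\pi_k)/2$ as the $k$th binary digit of an integer, counting from the least significant. Each cycle adds 1 to this integer, which runs from 0 to $2^m-1$. ■

**Remark 9** *Divide the data by 3, so that the columns have length at most 1. Then $\rho\ge1/(6\sqrt{m+1})$, because $e_0=a_0$ and $e_k=\frac12(a_k^++a_k^-)-a_0$ before the division. In case (a) the design has full row rank and no feasible point fits $b$, so $\kappa<\kappa^*$. The run has $\sigma^{-2}m^{-10}-1$ cycles, against the bound $O(m^3\sigma^{-2})$ from (5.1). In case (b) it has $\alpha^{-2}m^{-10}-1$ cycles, against $O(m\alpha^{-2})$ from Theorem 2. As $m$ is logarithmic in $1/\sigma$ and $1/\alpha$, neither exponent 2 can be lowered in a bound that is polynomial in the other parameters and holds for all starting points.*

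**Remark 10** *A Gaussian perturbation with $\sigma=2^{-m}m^{-5}$ satisfies (c) with probability tending to 1. The best exponent of $1/\sigma$ in Theorem 5 for (L1) therefore lies between 1 and 2, and its value is left open. The results also do not cover a response or bound that depends on the perturbation, or polyhedral norms other than $l_1$ and $l_\infty$.*
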